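\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\E}{\mathbb E}
\newcommand{\Jst}{J^{\mathrm{st}}}

\title{Stationary Optimality for Long-Run CVaR across Markov Environments: A Convex--Submodular Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The long-run CVaR of a Markov decision process is the time average of the conditional value at risk of its one-period losses. Existing methods minimize it over stationary policies, and the iterative ones find local optima. In this paper, we determine for which systems these restrictions lose nothing. We fix a controlled system with compact state and action spaces and continuous data, and allow an expected operating cost. The system runs in an arbitrary finite ergodic Markov environment, which may rescale and shift its losses, reweight its operating cost and pause it, and which occasionally resets it. We prove that stationary policies are optimal among all policies in every such environment if and only if the finite-horizon pseudo CVaR values of the system are all convex, or all submodular, in the VaR thresholds. For any other system, a policy of period two beats all stationary policies in some environment. Local optima that also locally minimize the threshold problem are always globally optimal if and only if the system is convex. For each fixed finite system with rational data and the environment as input, the optimum is computable in polynomial time if the system is submodular, and is PSPACE-hard to compute otherwise. For linear systems without operating cost, the loss functions that guarantee stationary optimality are exactly the convex ones.
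\end{abstract}

\section{Introduction}\label{sec:intro}

Markov decision processes (MDPs) with the long-run average cost owe much of their usefulness to two facts. A stationary policy is optimal among all policies, and a policy that cannot be improved in one step is globally optimal \citep{Puterman94}. Both facts rely on the linearity of expectation. Neither can be taken for granted when costs are evaluated by a risk measure such as the conditional value at risk (CVaR).

Much work on CVaR in MDPs concerns the accumulated cost \citep{BO11}. \citet{XG22} instead measure the risk borne along the way, by the time average of $\CVaR(C_t)$, where $C_t$ is the loss in period $t$. They minimize this criterion over the stationary policies of a finite ergodic MDP. With the formula of \citet{RU02}, they obtain one standard MDP for each threshold $y$, whose average cost they call the pseudo CVaR. They show that a deterministic policy is optimal within the stationary class, and they derive a Bellman local optimality equation, which may have suboptimal solutions. The journal version \citep{XZG23} and the learning method of \citet{Wang26} also optimize over stationary policies.

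For the \emph{maximization} of long-run CVaR, \citet{XYG23} justify this restriction: in an aperiodic unichain MDP, a stationary randomized policy is optimal among all policies. Their proof bounds all the terms $\CVaR(C_t)$ from above with a common threshold. It has no counterpart for minimization, where the controller can gain by using different thresholds in different periods. The gain is real. In a small example in Section~\ref{sec:examples}, every stationary policy has long-run CVaR $1$, while the optimum is $3/4$. The risk-averse theory therefore leaves two questions. When is a stationary policy optimal? When is a local optimum global?

Two structures suggest themselves. In convex problems, a time-varying controller can be averaged over its time shifts \citep{SD91}, and the optimization over the CVaR threshold is convex \citep{MY17}. In ordered problems, submodularity survives minimization \citep{Topkis78}, and time shifts can be sorted instead of averaged \citep{Lorentz53,AD83}. The two structures are different, and one might expect that there are others.

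In this paper, we prove that there are no others, provided that the conclusion is to be robust to exogenous conditions. We separate an MDP into a controlled \emph{system} and an exogenous Markov \emph{environment}, in the spirit of event-based dynamic programming \citep{Koole07}. The environment schedules the events, including pauses and resets. It also sets the exposure to the system's loss, a background loss, and the weight of an expected operating cost. We call a system convex, or submodular, if all its finite-horizon pseudo CVaR values have that property as functions of the threshold sequence. Table~\ref{tab:main} shows what can be guaranteed in all ergodic environments with a reset.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lccc}
\toprule
 & Stationary policy & Proper local optima & Finite rational\\
System & always optimal & always global & system\\
\midrule
convex & yes & yes & polynomial time\\
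submodular, not convex & yes & no & polynomial time\\
neither & no & no & PSPACE-hard\\
\bottomrule
\end{tabular}
\caption{The classification. Proper local optima are defined in Definition~\ref{def:proper}.}\label{tab:main}
\end{table}

Our contributions are as follows. First, we prove the classification in the first two columns, for every probability level. The sufficiency part adapts the averaging and sorting arguments above. The main new point is necessity: one failure of convexity and one failure of submodularity can always be combined into an environment where period two wins. Second, we make the classification explicit for the pure CVaR criterion. A finite system passes the test only if it has no intertemporal trade-off at all, and a loss function passes it for all linear systems only if it is convex. Third, we show that for finite systems the same boundary separates polynomial time from PSPACE-hardness. This last result resembles the classification results for valued constraint satisfaction, where submodular and convex costs are known tractable classes \citep{CCJK06,BMV19}. To our knowledge, no necessary and sufficient condition was previously available for either question.

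Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} proves the classification. Section~\ref{sec:ext} treats conditions on the model primitives and computational complexity. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:model}

A \emph{system} consists of compact metric spaces $\mathcal S$ and $\mathcal A$ of states and actions, a reference state $x^\circ\in\mathcal S$, and a set of \emph{modes}. A mode $m$ specifies
\begin{itemize}
\item nonempty compact action sets $\mathcal A_m(x)\subseteq\mathcal A$, continuous in $x$ for the Hausdorff metric;
\item the law of a noise $\xi$ with values in a compact metric space;
\item a transition map $f_m(x,a,\xi)$, a loss $\ell_m(x,a,\xi)$ and an operating cost $k_m(x,a)$, all continuous.
\end{itemize}
Every system also has two modes with a single action and $\ell=k=0$. The \emph{idle} mode leaves the state unchanged, and the \emph{reset} mode moves it to $x^\circ$. A system is \emph{finite} if it has finitely many states, actions, modes and noise values. Any finite MDP is a finite system with one mode besides these two.

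An \emph{environment} is an uncontrolled finite Markov chain $(E_t)$. Each of its states $e$ carries a mode $m(e)$, a weight $w(e)\ge0$, and a finitely supported law for a pair $(s,b)\in[0,\infty)\times\mathbb R$. We call $s$ the exposure and $b$ the background loss. In period $t$, the controller observes $I_t=(E_t,X_t)$ and chooses $A_t\in\mathcal A_m(X_t)$, where $m=m(E_t)$. Then $\xi_t$, $(s_t,b_t)$ and $E_{t+1}$ are drawn independently from the laws attached to $E_t$, and
\[
X_{t+1}=f_m(X_t,A_t,\xi_t),\quad
C_t=s_t\,\ell_m(X_t,A_t,\xi_t)+b_t,\quad
K_t=w(E_t)\,k_m(X_t,A_t).
\]
Thus a system and an environment form an MDP with state $I_t$. The environment is \emph{regular} if it is irreducible and aperiodic and one of its states carries the reset mode.

Fix $\alpha\in(0,1)$ and put $\tau=1-\alpha$. For a bounded random variable $C$, we use the formula of \citet{RU02},
\begin{equation}\label{eq:RU}
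\CVaR(C)=\min_{y\in\mathbb R}\big\{y+\tau^{-1}\E[C-y]^+\big\}.
\end{equation}
The smallest minimizer is $\VaR(C)=\inf\{y:\mathbb P(C\le y)\ge\alpha\}$. A history-dependent randomized policy $u$ is evaluated by
\begin{equation}\label{eq:J}
J^u=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\big(\CVaR(C_t)+\E K_t\big).
\end{equation}
For $k\equiv0$, this is the long-run CVaR of \citet{XG22}. Their mean-CVaR criterion is also of this form, up to a constant. We write $J^*$ for the infimum of $J^u$ over all policies, and $\Jst$ for the infimum over stationary randomized policies. All results hold for every initial state, which we omit from the notation.

The \emph{pseudo cost} at threshold $y$ is
\[
\tilde c(y,i,a)=y+\E\big[\tau^{-1}[C_t-y]^++K_t\mid I_t=i,A_t=a\big].
\]
For $\mathbf y=(y_0,\dots,y_{T-1})$, let $V(i;\mathbf y)$ be the minimum of $\E\sum_{t<T}\tilde c(y_t,I_t,A_t)$ over all policies, starting from $I_0=i$. This is a standard finite-horizon problem. The following version of it does not involve $\alpha$.

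\begin{definition}\label{def:types}
An \emph{episode} is an environment, not necessarily regular, together with a law for $E_0$ and a horizon $T$. Its \emph{value} is
\[
F(\mathbf y)=\min_u\sum_{t=0}^{T-1}\E\big([C_t-y_t]^++K_t\big),\qquad \mathbf y\in\mathbb R^T,\quad X_0=x^\circ .
\]
The system is \emph{convex} if every episode value is convex. It is \emph{submodular} if every episode value satisfies
\[
F(\mathbf y\vee\mathbf z)+F(\mathbf y\wedge\mathbf z)\le F(\mathbf y)+F(\mathbf z),
\]
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.
\end{definition}

Each $F$ is $1$-Lipschitz in every coordinate. Recall that a function on $\mathbb R^T$ is submodular if and only if its mixed second difference over every rectangle in two coordinates is nonpositive \citep{Topkis78}.

\section{Main Results}\label{sec:main}

We begin with standard consequences of regularity. Part (b) is the bilevel formulation of \citet{XG22} in our setting.

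\begin{lemma}\label{lem:basic}
Let the environment be regular, and let $Y$ be a compact interval containing all possible losses.
\begin{itemize}
\item[(a)] For each $y\in\mathbb R$, there are a unique constant $\eta(y)$ and a continuous function $h$, unique up to a constant, such that
\begin{equation}\label{eq:ACOE}
\eta(y)+h(i)=\min_a\big\{\tilde c(y,i,a)+\E[h(I_{t+1})\mid I_t=i,A_t=a]\big\}.
\end{equation}
A deterministic stationary policy $d_y$ attains the minimum.
\item[(b)] Every stationary policy $d$ has a steady state. Let $\eta^d(y)$ be its mean pseudo cost and $\VaR^d$ the VaR of its loss. Then $\eta^d(y)\ge\eta(y)$, with equality if $d$ attains the minimum in \eqref{eq:ACOE}. Moreover,
\[
J^d=\min_y\eta^d(y)=\eta^d(\VaR^d),\qquad \Jst=\min_y\eta(y),
\]
and a deterministic stationary policy attains $\Jst$.
\item[(c)] There is $H<\infty$ such that $|V(i;\mathbf y)-V(j;\mathbf y)|\le H$ for all $i,j$, all $T$ and all $\mathbf y\in Y^T$.
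\end{itemize}
\end{lemma}

\begin{proof}
Fix a reset state $e^\circ$. There are $n$ and $\theta>0$ such that $\mathbb P(E_{n-1}=e^\circ)\ge\theta$ from every initial state. Hence, under any policy and from any initial state, the law of $I_n$ dominates $\theta\nu$, where $\nu$ is the law of the state that follows a visit to $e^\circ$.

The Bellman operator preserves continuity by Berge's theorem, and its minimum has a Borel selector. By the domination, its $n$th power contracts the span seminorm by the factor $1-\theta$. This gives (a).

The domination also gives convergence in total variation under every stationary policy. Integrating \eqref{eq:ACOE} against the steady state compares $\eta^d$ with $\eta$, and \eqref{eq:RU} gives the formula for $J^d$. The function $\eta$ is Lipschitz and tends to infinity as $|y|\to\infty$. If $y^*$ minimizes it, then $d_{y^*}$ attains $\Jst=\eta(y^*)$. This gives (b).

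Let $R$ be the span of $\tilde c$ over all $y\in Y$, states and actions. Let $H_T$ be the largest span of $V(\cdot\,;\mathbf y)$ over $\mathbf y\in Y^T$. Then $H_T\le nR$ for $T\le n$, and the domination gives $H_T\le nR+(1-\theta)H_{T-n}$ for $T>n$. So (c) holds with $H=nR/\theta$.
\end{proof}

A deterministic stationary policy $d$ solves the \emph{Bellman local optimality equation} of \citet{XG22} if it attains the minimum in \eqref{eq:ACOE} at $y=\VaR^d$. Atoms can make this condition empty. For example, if $\VaR^d$ is the largest possible loss and $k\equiv0$, then all actions tie. We exclude such solutions as follows.

\begin{definition}\label{def:proper}
A \emph{proper local optimum} is a solution $d$ of the Bellman local optimality equation such that $\VaR^d$ is a local minimizer of $\eta$.
\end{definition}

The next lemma is the sufficiency part of the classification. It shows that time variation gains only a bounded amount over any horizon.

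\begin{lemma}\label{lem:average}
Let the system be convex or submodular, and let the environment be regular. For every policy and every $T$,
\[
\sum_{t=0}^{T-1}\big(\CVaR(C_t)+\E K_t\big)\ge T\Jst-4H .
\]
\end{lemma}

\begin{proof}
Write $V(\mathbf y)=V((e^\circ,x^\circ);\mathbf y)$. Then $V(\mathbf y)=\sum_ty_t+F(\mathbf y)/\tau$, where $F$ is the value of the same environment with weights $\tau w$. So $V$ is convex or submodular.

By dynamic programming and Lemma~\ref{lem:basic}(c), a concatenation of two threshold vectors with entries in $Y$ satisfies
\begin{equation}\label{eq:concat}
|V(\mathbf y',\mathbf y'')-V(\mathbf y')-V(\mathbf y'')|\le H .
\end{equation}
Hence each of the $T$ cyclic shifts $\mathbf y^1,\dots,\mathbf y^T$ of a vector $\mathbf y\in Y^T$ has $V(\mathbf y^j)\le V(\mathbf y)+2H$. We claim that some constant vector $z\mathbf 1$ with $z\in Y$ satisfies
\begin{equation}\label{eq:const}
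V(z\mathbf 1)\le\frac1T\sum_jV(\mathbf y^j)\le V(\mathbf y)+2H .
\end{equation}
If $V$ is convex, take the mean of the shifts. If $V$ is submodular, replacing two vectors in the list by their minimum and maximum does not increase the sum of the values. The fixed sequence of comparisons in bubble sort sorts all coordinates at once. In every coordinate, the shifts contain the same multiset $\{y_0,\dots,y_{T-1}\}$. The sorted vectors are therefore constant, and one of them satisfies \eqref{eq:const}.

Concatenating many copies of $z\mathbf 1$ and using \eqref{eq:ACOE} and \eqref{eq:concat} gives $T\eta(z)\le V(z\mathbf 1)+H$. Now take $y_t=\VaR(C_t)$ under the given policy. By \eqref{eq:RU}, the sum in the lemma is its expected total pseudo cost. This is at least $V(\mathbf y)-H\ge T\eta(z)-4H\ge T\Jst-4H$.
\end{proof}

For necessity, we need a large supply of environments whose optimal values we can describe. A \emph{pattern} is a function on $[-1,1]^{L+1}$ of the form
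\begin{equation}\label{eq:pattern}
\Phi(y_0,\dots,y_L)=\chi(y_0)+\sum_{j=1}^N\lambda_jF_j\big((\beta_{jt}+\sigma_{jt}\,y_{n_{jt}})_{t<T_j}\big).
\end{equation}
Here $\chi$ is convex and piecewise linear, $F_j$ is the value of an episode of horizon $T_j$, $\lambda_j>0$, $\beta_{jt}\in\mathbb R$, $\sigma_{jt}>0$, and the integer lags satisfy $0\le n_{j0}<n_{j1}<\dots\le L$. Patterns are closed under sums and positive multiples. An idle period with loss $-1$ has value zero on $[-1,1]$, so $\chi$ alone is a pattern. For an infinite sequence $\mathbf y$ in $[-1,1]$, put
\[
\overline\Phi(\mathbf y)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\Phi(y_t,\dots,y_{t+L}).
\]

\begin{lemma}\label{lem:realize}
For every pattern $\Phi$, there are a regular environment and constants $c_0$ and $\varepsilon>0$ with the following properties.
\begin{itemize}
\item[(a)] For $y\in[-1,1]$, we have $\eta(y)=c_0+\varepsilon\Phi(y,\dots,y)$. The minimum of $\eta$ over $[-1,1]$ is $\Jst$.
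\item[(b)] $J^*=c_0+\varepsilon\inf_{\mathbf y}\overline\Phi(\mathbf y)$. If $\mathbf y$ has period two, some deterministic Markov policy $u$ of period two has $J^u\le c_0+\varepsilon\overline\Phi(\mathbf y)$.
\end{itemize}
\end{lemma}

\begin{proof}
First, we write the sum in \eqref{eq:pattern} as a multiple of one episode value. Consider one term, drop the index $j$, and record the time in the state of its environment. Choose $\kappa>0$ with $\kappa\sigma_t\le1$ for all $t$. In period $t$, replace the drawn pair $(s,b)$ by $(s/\sigma_t,(b-\beta_t)/\sigma_t)$ with probability $\kappa\sigma_t$, and by $(0,-1)$ otherwise. For $y\ge-1$, the new loss $C_t'$ satisfies
\[
\E\big([C_t'-y]^+\mid I_t,A_t\big)=\kappa\,\E\big([C_t-\beta_t-\sigma_ty]^+\mid I_t,A_t\big).
\]
Multiply the weights by $\kappa$. Insert idle periods with loss $-1$, so that period $t$ takes place at time $n_t$ and the horizon is $L+1$. During these periods the environment holds its next original state. The new episode has value $\kappa F((\beta_t+\sigma_ty_{n_t})_t)$ on the cube. Now let $E_0$ select the $j$th new episode with probability proportional to $\lambda_j/\kappa_j$. Since $E_0$ is observed, we obtain an episode value $G$ with
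\[
\Phi=\chi(y_0)+\mu G,\qquad \mu=\sum_j\lambda_j/\kappa_j .
\]

Next, we repeat this episode at random times. Divide its weights by $\tau$, and add a hub state with the reset mode and a background loss $B$. From the hub, the environment starts the episode with probability $q$ and otherwise stays. It returns to the hub when the episode ends. After deleting unreachable states, this environment is regular. In steady state, the hub has probability $\pi=1/(1+q(L+1))$, and an episode starts with probability $q\pi$.

Put $\varepsilon=q\pi/(\mu\tau)$, and let $B$ take values in $[-1,1]$ with
\[
\mathbb P(B>y)=\frac\tau\pi\big(1-\varepsilon\chi'(y+)\big),\qquad -1\le y<1 .
\]
The right side is a nonincreasing step function because $\chi$ is convex. Choose $q$ so small that it lies in $[0,1]$ and that $\pi>\max(\alpha,\tau)$. Differentiation shows that, for some constant $c_0$,
\begin{equation}\label{eq:hub}
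y+\frac\pi\tau\E[B-y]^+=c_0+\varepsilon\chi(y),\qquad y\in[-1,1].
\end{equation}

Fix a sequence $\mathbf y$ in $[-1,1]$. An episode that follows the hub starts from $x^\circ$, and the law of $E_t$ converges geometrically. So every policy satisfies
\begin{align}
\E\sum_{t<T}\tilde c(y_t,I_t,A_t)
&\ge\sum_{t<T}\Big(y_t+\frac\pi\tau\E[B-y_t]^++\frac{q\pi}\tau G(y_t,\dots,y_{t+L})\Big)-O(1)\nonumber\\
&=\sum_{t<T}\big(c_0+\varepsilon\Phi(y_t,\dots,y_{t+L})\big)-O(1),\label{eq:energy}
\end{align}
where we used \eqref{eq:hub}. Equality holds up to $O(1)$ for the policy that plays each episode optimally for its window of thresholds. This policy is deterministic and Markov, and it has period two if $\mathbf y$ does. By \eqref{eq:RU}, its criterion is at most $c_0+\varepsilon\overline\Phi(\mathbf y)$. Taking $\mathbf y$ constant gives the formula for $\eta$.

Finally, for all large $t$ and under every policy, $\mathbb P(C_t\in[-1,1])>\max(\alpha,\tau)$. Hence $\VaR(C_t)\in[-1,1]$. Applying \eqref{eq:energy} with $y_t=\VaR(C_t)$ for these $t$ gives the lower bound in (b). Likewise $\VaR^d\in[-1,1]$ for every stationary $d$, which completes (a).
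\end{proof}

We now evaluate patterns on sequences of period two. For $y,z\in[-1,1]$, put
\[
W_\Phi(y,z)=\overline\Phi(y,z,y,z,\dots),\qquad \bar y=\frac{y+z}2,\qquad \hat y=\frac{y-z}2 .
\]
Here $\bar y$ is the level of the threshold and $\hat y$ is its oscillation. Let $\mathcal K$ be the closure of the set of all $W_\Phi$ under uniform convergence. It is a closed convex cone. It contains $(\chi(y)+\chi(z))/2$ for every continuous convex $\chi$. In particular, it contains $\bar y^2+\hat y^2$ and all affine functions of $\bar y$. We call a quadratic form $P\bar y^2+Q\hat y^2$ \emph{oscillatory} if $P\ge0>Q$.

\begin{lemma}\label{lem:cone}
If the system is not convex, then $\mathcal K$ contains an oscillatory form or the form $-(\bar y^2+\hat y^2)$. If the system is neither convex nor submodular, then $\mathcal K$ contains an oscillatory form.
\end{lemma}

\begin{proof}
Let $F$ be an episode value, let $\beta,v\in\mathbb R^T$, and write $|v|=(|v_t|)_t$. We claim that
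\begin{equation}\label{eq:sym}
\tfrac12F(\beta+\bar y|v|+\hat yv)+\tfrac12F(\beta+\bar y|v|-\hat yv)\in\mathcal K .
\end{equation}
If no entry of $v$ vanishes, take $\sigma=|v|$ in \eqref{eq:pattern}. Choose the lag $n_t$ even when $v_t>0$ and odd when $v_t<0$. Then $W_\Phi$ is the function in \eqref{eq:sym}. The general case follows because $F$ is Lipschitz.

Let $\tilde F$ be the convolution of $F$ with a smooth, compactly supported probability density. Averaging \eqref{eq:sym} over $\beta$ shows that it also holds for $\tilde F$. Let $\Gamma=\nabla^2\tilde F(\beta)$, and replace $v$ by $\theta v$ with $\theta>0$. By Taylor's formula, the resulting element of $\mathcal K$ is
\[
\tilde F(\beta)+\theta\bar y\,\nabla\tilde F(\beta)^\top|v|
+\frac{\theta^2}2\big(|v|^\top\Gamma|v|\,\bar y^2+v^\top\Gamma v\,\hat y^2\big)+O(\theta^3).
\]
Subtract the affine part, multiply by $2/\theta^2$, and let $\theta\to0$. This gives
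\begin{equation}\label{eq:quad}
|v|^\top\Gamma|v|\,\bar y^2+v^\top\Gamma v\,\hat y^2\in\mathcal K .
\end{equation}

Suppose that some $F$ is not convex. Its convolutions approximate it uniformly, so one of them is not convex either. Hence $v^\top\Gamma v<0$ for some $\beta$ and $v$. If $|v|^\top\Gamma|v|\ge0$, the form \eqref{eq:quad} is oscillatory. Otherwise, \eqref{eq:quad} with $|v|$ in place of $v$ shows that $-(\bar y^2+\hat y^2)\in\mathcal K$. This proves the first statement.

Suppose in addition that some episode value, possibly a different one, is not submodular. Then one of its convolutions has $\Gamma_{rt}>0$ at some point, with $r\ne t$. Take $v_r=1$, $v_t=-1$ and all other entries zero. Then \eqref{eq:quad} gives $P\bar y^2+Q\hat y^2\in\mathcal K$ with $P-Q=4\Gamma_{rt}>0$. By the first statement, we may assume that $\mathcal K$ contains both $\pm(\bar y^2+\hat y^2)$. Subtracting $P(\bar y^2+\hat y^2)$ then leaves the oscillatory form $(Q-P)\hat y^2$.
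\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For any system and any $\alpha\in(0,1)$, the following statements are equivalent.
\begin{itemize}
\item[(i)] In every regular environment, a deterministic stationary policy minimizes \eqref{eq:J} over all history-dependent randomized policies.
\item[(ii)] In every regular environment, $J^u\ge\Jst$ for all deterministic Markov policies $u$ of period two.
\item[(iii)] The system is convex or submodular.
\end{itemize}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:basic}(b) and~\ref{lem:average} show that (iii) implies (i), and (i) clearly implies (ii).

Suppose that (iii) fails. By Lemma~\ref{lem:cone}, there are an oscillatory form $P\bar y^2+Q\hat y^2$ and a pattern $\Phi$ such that $W_\Phi$ is uniformly within $|Q|/3$ of this form. Then
\[
\Phi(y,\dots,y)=W_\Phi(y,y)\ge-|Q|/3\quad\text{for all }y\in[-1,1],\qquad W_\Phi(1,-1)\le-2|Q|/3 .
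\]
In the environment of Lemma~\ref{lem:realize}, a deterministic policy $u$ of period two therefore has $J^u\le\Jst-\varepsilon|Q|/3$. So (ii) fails.
\end{proof}

\noindent\textbf{Remark~1.} Condition (iii) does not involve $\alpha$. Thus (i) holds at all probability levels or at none. The proof also explains why there are exactly two structures. The pairs $(P,Q)$ with $P\bar y^2+Q\hat y^2\in\mathcal K$ form a convex cone containing $(1,1)$. Such a cone avoids the quadrant $P\ge0>Q$ only if it lies in the half-plane $Q\ge0$, which forces convexity, or in the half-plane $Q\ge P$, which forces submodularity.

\medskip
The two structures behave differently with respect to local optimality.

\begin{theorem}\label{thm:local}
A system is convex if and only if, in every regular environment, every proper local optimum is optimal among all policies. For a convex system in a regular environment, a solution $d$ of the Bellman local optimality equation is proper whenever its steady-state loss has no atom at $\VaR^d$.
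\end{theorem}

\begin{proof}
Let the system be convex. With $V$ as in the proof of Lemma~\ref{lem:average}, the function $\eta(y)=\lim_TV(y\mathbf 1)/T$ is convex. For a proper local optimum $d$, Theorem~\ref{thm:main} then gives $J^d=\eta(\VaR^d)=\min\eta=J^*$. If $d$ solves the equation and has no atom at $\VaR^d$, then $\eta^d$ has derivative zero there. Since $\eta\le\eta^d$ with equality at $\VaR^d$, every subgradient of $\eta$ at this point is zero. Hence $d$ is proper.

For the converse, we use the following observation. Suppose that $y^*$ is a local minimizer of $\eta$, and that $\eta(y)>\eta(y^*)$ for all $y<y^*$ near $y^*$. Put $d=d_{y^*}$. The convex function $\eta^d$ lies above $\eta$ and touches it at $y^*$, so $y^*$ is its smallest minimizer. Thus $\VaR^d=y^*$, and $d$ is a proper local optimum with $J^d=\eta(y^*)$. Taking the smallest global minimizer of $\eta$ shows that proper local optima always exist.

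Now suppose that the system is not convex. If $\mathcal K$ contains an oscillatory form, the proof of Theorem~\ref{thm:main} gives an environment in which no stationary policy is optimal, and we are done. Otherwise $-(y^2+z^2)/2\in\mathcal K$ by Lemma~\ref{lem:cone}. Any polynomial $\omega$ becomes convex on $[-1,1]$ after adding a multiple of $y^2$, so $(\omega(y)+\omega(z))/2\in\mathcal K$. Choose $\omega$ such that
\[
\omega(-1)<\min_{[0,1]}\omega<\min\{\omega(0),\omega(1)\}.
\]
These inequalities survive a small uniform perturbation. By Lemma~\ref{lem:realize}(a), they therefore hold for $\eta$ in some regular environment. Apply the observation to the smallest minimizer of $\eta$ on $[0,1]$. It gives a proper local optimum with $J^d>\eta(-1)\ge\Jst$.
\end{proof}

For the pure CVaR criterion, submodularity has a simple meaning. A system with $k\equiv0$ has an \emph{intertemporal trade-off} if, for some episode and some $\mathbf y$,
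\[
F(\mathbf y)>\sum_{t<T}\min_u\E[C_t-y_t]^+ .
\]
In words, no single policy minimizes the expected excess losses of all periods.

\begin{theorem}\label{thm:pure}
\begin{itemize}
\item[(a)] A system with $k\equiv0$ is submodular if and only if it has no intertemporal trade-off.
\item[(b)] A finite convex system is submodular.
\end{itemize}
Consequently, a system with $k\equiv0$ that has an intertemporal trade-off satisfies Theorem~\ref{thm:main}(i) if and only if it is convex. If such a system is finite, it never satisfies Theorem~\ref{thm:main}(i).
\end{theorem}

\begin{proof}
(a) We always have $F(\mathbf y)\ge\sum_t\min_u\E[C_t-y_t]^+$. Without a trade-off, equality holds, so $F$ is a sum of functions of one variable and is submodular.

Conversely, let $F$ be submodular. Choose $z$ larger than all losses and all $y_t$. Let $\mathbf y^t$ have entry $y_t$ in position $t$ and entry $z$ elsewhere. Then $F(z\mathbf 1)=0$ and $F(\mathbf y^t)=\min_u\E[C_t-y_t]^+$. The maximum of $\mathbf y^0\wedge\dots\wedge\mathbf y^{t-1}$ and $\mathbf y^t$ is $z\mathbf 1$. Induction on $t$ therefore gives $F(\mathbf y)\le\sum_tF(\mathbf y^t)$.

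(b) The possible losses of an episode cut $\mathbb R^T$ into finitely many boxes. On each box, $F$ is the minimum of finitely many affine functions, one for each deterministic Markov policy. So $F$ is concave on each box. If it is also convex, it is affine on each box. Mixed second differences add under subdivision of rectangles, so they all vanish.

The last two statements follow from (a), (b) and Theorem~\ref{thm:main}.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Conditions on the Primitives}

Both properties in Definition~\ref{def:types} can be verified by backward induction.

\begin{theorem}\label{thm:primitive}
\begin{itemize}
\item[(a)] Let $\mathcal S$ and $\mathcal A$ be convex subsets of Euclidean spaces. Suppose that in each mode the admissible pairs $(x,a)$ form a convex set, $f_m$ is affine in $(x,a)$, and $\ell_m$ and $k_m$ are convex in $(x,a)$. Then the system is convex. This remains true if all data also depend on a finite state component that evolves independently of $(x,a)$.
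\item[(b)] Let $\mathcal S,\mathcal A\subset\mathbb R$. Suppose that in each mode other than idle and reset the admissible pairs form a sublattice of $\mathbb R^2$, $f_m=f_m(a,\xi)$ is nondecreasing in $a$, $\ell_m=\ell_m(x,\xi)$ is nondecreasing in $x$, and $k_m$ is submodular. Then the system is submodular.
\end{itemize}
\end{theorem}

\begin{proof}
Let $U_t(e,x,\mathbf y)$ be the optimal remaining cost in an episode, with $U_T=0$. For $m=m(e)$,
\begin{align*}
U_t(e,x,\mathbf y)=\min_a\E\big[&[s\ell_m(x,a,\xi)+b-y_t]^++w(e)k_m(x,a)\\
&+U_{t+1}(E_{t+1},f_m(x,a,\xi),\mathbf y)\big].
\end{align*}
In case (a), assume that $U_{t+1}$ is convex in $(x,\mathbf y)$. Then the expression being minimized is convex in $(x,a,\mathbf y)$, so $U_t$ is convex in $(x,\mathbf y)$. An uncontrolled finite component is carried along like $e$.

In case (b), assume that $U_{t+1}$ is submodular in $(x,\mathbf y)$. The first term is a convex function of the difference between a nondecreasing function of $x$ and $y_t$, so it is submodular. The last term is submodular in $(a,\mathbf y)$ because $f_m$ is nondecreasing. Minimizing a submodular function on a sublattice over one of its variables preserves submodularity \citep{Topkis78}. The idle and reset modes preserve it trivially.
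\end{proof}

Part (a) covers inventory, storage and portfolio models with divisible decisions and convex costs. Part (b) needs no convexity. Consider a finite queue in which $a\in\{[x-1]^+,x\}$ is the length after service. The admissible pairs form a chain, so (b) applies to every nondecreasing congestion loss and every service cost.

The convexity of the loss in part (a) cannot be relaxed.

\begin{theorem}\label{thm:linear}
Let $\varphi:\mathbb R^n\to\mathbb R$ be continuous. Consider the systems with convex constraints and affine dynamics as in Theorem~\ref{thm:primitive}(a), with $k\equiv0$, whose loss outside the idle and reset modes is $\varphi$ composed with an affine function of $(x,a)$. All these systems satisfy Theorem~\ref{thm:main}(i) if and only if $\varphi$ is convex.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorems~\ref{thm:main} and~\ref{thm:primitive}(a). For necessity, we may assume that $\varphi$ is not constant. Take $\mathcal S=\mathcal A=[0,1]$. One mode sets the next state to $a$, and we use it only in period $0$, with $s=b=y_0=0$. For each $p,q\in\mathbb R^n$, another mode keeps the state and has loss $\psi_{pq}(x)=\varphi((1-x)p+xq)$. For any finite list $\psi_1,\dots,\psi_N$ of these losses, we obtain an episode with
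\[
F(0,y_1,\dots,y_N)=\min_{x\in[0,1]}\sum_{t=1}^N[\psi_t(x)-y_t]^+ .
\]

Choose $p',q$ with $\varphi(p')<\varphi(q)$. Among the minimizers of $\varphi$ on the segment $[p',q]$, let $p$ be the one closest to $q$. Then $\psi_{pq}$ equals its minimum $\varphi(p)$ only at $0$, and $\psi_{qp}$ does so only at $1$. With both thresholds equal to $\varphi(p)$, this is an intertemporal trade-off. By Theorem~\ref{thm:pure}, the system must be convex.

For every list, $F$ vanishes at $y_t=\psi_t(0)$ and at $y_t=\psi_t(1)$, and hence at their midpoint. By compactness of $[0,1]$, there is a single $\theta\in[0,1]$ such that
\[
\varphi((1-\theta)p+\theta q)\le\tfrac12\varphi(p)+\tfrac12\varphi(q)\qquad\text{for all }p,q .
\]
Put $c=(p+q)/2$. We apply this inequality three times to the identity of \citet{DP87},
\[
c=(1-\theta)\big[(1-\theta)c+\theta q\big]+\theta\big[(1-\theta)p+\theta c\big].
\]
This gives $\varphi(c)\le\frac12\varphi(c)+\frac14\varphi(p)+\frac14\varphi(q)$. So $\varphi$ is midpoint convex, and by continuity it is convex.
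\end{proof}

\subsection{A Computational Dichotomy}

For a finite set $D$ of positive integers, let $\rho(D)$ be its Motzkin density. This is the limit, as $N\to\infty$, of $1/N$ times the largest size of a subset of $\{1,\dots,N\}$ with no difference in $D$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:motzkin}
Given $D$ in unary, an integer $M$, and a rational $\gamma>0$ in binary, it is PSPACE-hard to distinguish $\rho(D)\ge1/M$ from $\rho(D)\le1/M-\gamma$.
\end{lemma}

\begin{theorem}\label{thm:complexity}
Fix a finite system with rational data and a rational $\alpha\in(0,1)$. The input is a regular environment with rational data and a rational number $c$, and the question is whether $J^*\le c$. If the system is submodular, this problem is solvable in polynomial time. Otherwise it is PSPACE-hard.
\end{theorem}

\begin{proof}
If the system is submodular, then $J^*=\min_y\eta(y)$. It suffices to try the possible loss values $y$, because $\VaR^d$ is always one of them. Each $\eta(y)$ is the value of a linear program \citep[Section~8.8]{Puterman94}. This is the bilevel method of \citet{XG22}.

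Suppose that the system is not submodular. Some episode value $F$, of horizon $T$, has a positive mixed difference over a rectangle in two coordinates $r<t$. The inequality is strict, so we may take the episode and the other coordinates to be rational. By cutting the rectangle at the possible losses, we may assume that $F$ is concave and polyhedral on it. Crossing an edge between affine pieces in the direction of increasing $y_t$ lowers $\partial F/\partial y_t$. If such a crossing never raised $\partial F/\partial y_r$, the mixed difference would be nonpositive. So across some edge the two partial derivatives jump in opposite directions.

Let $\beta$ be a rational point inside this edge. In the two coordinates, $F(\beta+z)$ equals an affine function minus $|v_rz_r-v_tz_t|$ for small $z$, with rational $v_r,v_t>0$. Put $\sigma_r=\theta/v_r$ and $\sigma_t=\theta/v_t$ for a small fixed rational $\theta>0$. Give all other entries of $\sigma$ a value $\zeta>0$. On the cube $[-1,1]^T$,
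\begin{equation}\label{eq:kink}
\theta^{-1}F\big((\beta_l+\sigma_ly_l)_l\big)=(\text{affine in }y_r,y_t)-|y_r-y_t|+\text{error},
\end{equation}
where the error is at most $T\zeta/\theta$ in absolute value. Everything here except $\zeta$ depends only on the system.

Take an instance $(D,M,\gamma)$ of Lemma~\ref{lem:motzkin}, and put $\Delta=t-r$. For each $j\in D$, include the term \eqref{eq:kink} in a pattern $\Phi$, with lags $n_l=jl$. Choose $\zeta$, with polynomially many bits, so that the errors sum to at most $\gamma$. Shifting a term in time does not change long-run averages. We can therefore choose an affine $\chi$ so that, up to $\gamma$, $\overline\Phi(\mathbf y)$ is the upper long-run average over $i$ of
\begin{equation}\label{eq:gas}
(2|D|-2)(y_i+1)-\sum_{j\in D}|y_i-y_{i+j\Delta}| .
\end{equation}

The sum of \eqref{eq:gas} over $N$ sites is concave, so it is minimized with all $y_i=\pm1$. Let $Z=\{i:y_i=1\}$. Up to boundary terms, the sum is then
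\[
4\big(\#\{\text{pairs in }Z\text{ with difference in }\Delta D\}-|Z|\big).
\]
Deleting one member of such a pair does not increase this quantity. Also $\rho(\Delta D)=\rho(D)$, since the residue classes modulo $\Delta$ do not interact. The minimum over $N$ sites is thus $-4\rho(D)N+o(N)$. Repeating a long minimizer periodically shows that
\[
\big|\inf_{\mathbf y}\overline\Phi(\mathbf y)+4\rho(D)\big|\le\gamma .
\]

The environment of Lemma~\ref{lem:realize} has $O(|D|\max D)$ states. Its data and the constants $c_0,\varepsilon$ are rational and computable in polynomial time. With $c=c_0+\varepsilon(2\gamma-4/M)$, we have $J^*\le c$ if $\rho(D)\ge1/M$, and $J^*>c$ if $\rho(D)\le1/M-\gamma$.
\end{proof}

\noindent\textbf{Remark~2.} Suppose that $\mathrm P\ne\mathrm{PSPACE}$. If any polynomial-time algorithm solves a given finite rational system in all regular environments, then the stationary bilevel method already does so.

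\section{Examples}\label{sec:examples}

\subsection{Timing of Payments}

This example can be solved by hand. In each period, a bill of size $1$ arrives with probability $1/2$, independently of the past. It must be paid in that period or the next. The loss is the total payment in the period, and $\alpha=1/2$. Let $N_t\in\{0,1\}$ be the number of bills arriving in period $t$.

Suppose first that bills are indivisible. Under any stationary policy, the steady-state loss is a nonnegative integer with mean $1/2$. The expression in \eqref{eq:RU} equals $1$ at $y=0$ and is at least $1$ at the other possible loss values. Hence every stationary policy has $J^d=1$. The policy that pays only in even periods has loss $N_{t-1}+N_t$ in those periods, with CVaR $3/2$. Its long-run CVaR is $3/4$.

Suppose next that bills are divisible, so that the system is convex. The average of the two time shifts of the periodic policy pays half of each bill on arrival. It is stationary, its loss is $(N_{t-1}+N_t)/2$, and its CVaR is again $3/4$.

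Both policies are optimal. Let $G_t$ be the event that $t$ lies in, or immediately follows, a run of at least two consecutive arrivals. For $t\ge2$, we have $\mathbb P(G_t)=3/8+1/8=1/2$. So \eqref{eq:RU} gives $\CVaR(C_t)\ge2\E[C_t\mathbf 1_{G_t}]$. Bills in such runs arrive at rate $3/8$, and they are paid entirely in periods where $G_t$ holds. Thus every policy has $J^u\ge3/4$.

\subsection{Portfolio Management}

Consider the portfolio model of \citet{XG22} as a system with $k\equiv0$. Its state consists of an uncontrolled market condition and the current risky share $x$. The action $a$ is the next share, and the realized loss is
\[
10^4\big(0.0045\,|a-x|-Ra-0.0001(1-a)\big),
\]
where $R$ is the risky return in the next market condition.

If shares range over the interval $[0.1,0.85]$, the system is convex by Theorem~\ref{thm:primitive}(a). In every regular environment, a stationary policy is optimal and every proper local optimum is global.

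With the six shares $0.1,0.25,\dots,0.85$ used in that paper, the system is finite and has an intertemporal trade-off. To see this, run it for two periods with $s=1$ and $b=0$. Take $y_0$ below all losses and $y_1=0$. For their data, the expected risky return exceeds $0.0046$ in every market condition, so the first term is minimized only by $A_0=0.85$. The choice $A_0=A_1=0.1$ minimizes $[C_1]^+$ for every market outcome. It is the only minimizer when $R=-0.05$, which has positive probability. So no policy minimizes both terms.

By Theorems~\ref{thm:main}, \ref{thm:pure} and~\ref{thm:complexity}, the discretized system has regular environments in which no stationary policy is optimal, and its optimization over environments is PSPACE-hard. Discretizing the action has moved the system from the first row of Table~\ref{tab:main} to the last.

\section{Discussion and Conclusion}\label{sec:conclusion}

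We have determined the systems for which the stationary theory of long-run CVaR gives the true optimum in every regular environment. They are the convex systems and the submodular systems. Only for the convex ones are all proper local optima global. For finite rational systems, the boundary of stationary optimality is also the boundary between polynomial time and PSPACE-hardness.

The negative statements concern the whole family of environments. A system that is neither convex nor submodular may still have a stationary optimum in a particular environment, and we make no claim about the specific numerical instance of \citet{XG22}. Our counterexamples use pauses, resets and rare large exposures. They have a unique steady state under each stationary policy but need not be irreducible, and the gain from period two may be small.

Two questions remain. One is to classify systems under narrower families of environments, for example those without pauses. The other is to bound $\Jst-J^*$ in terms of the distance of a system from convexity, which would quantify the cost of discretizing a convex model.

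\section*{Appendix}

\textbf{Proof of Lemma~\ref{lem:motzkin}:}

We reduce from periodic satisfiability, which is PSPACE-complete (\citealp{Orlin81}; see also \citealp[Chapter~19]{Papa94}). An instance is a list of $c\ge2$ clauses in variables $x_{v,0}$ and $x_{v,1}$. The question is whether some assignment to all $x_{v,i}$, $i\in\mathbb Z$, satisfies every time shift of every clause. Sets with distinct sums are a known tool for encoding constraints as differences; see \citet{CGV98}.

\emph{Words.} Place clause $l\in\{0,\dots,c-1\}$, shifted by $i$, at position $ic+l$. The instance is satisfiable if and only if one literal can be chosen at each position with no two choices contradictory. Contradictory literals are at distance less than $n=2c$.

A \emph{letter} consists of a \emph{phase} $h\in\mathbb Z/3c\mathbb Z$ and a literal of clause $h\bmod c$. Let $\Omega$ be the set of letters. For $1\le j\le n$, let $R_j$ contain the pairs $(w,w')$ with phases $h$ and $h+j$ whose literals do not contradict each other at positions $h$ and $h+j$. The two letters of such a pair are distinct, since $j<3c$. A word is \emph{valid} if $(w_i,w_{i+j})\in R_j$ whenever $1\le j\le n$ and both letters exist. The instance is satisfiable if and only if a two-sided infinite valid word exists. Otherwise, every valid word has length at most $\Lambda=|\Omega|^n+n$, because a repeated block of $n$ letters would give a periodic valid word.

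\emph{The set $D$.} Number the letters $1,\dots,|\Omega|$, and put $a(w)=w+Bw^2+B^2w^3$ with $B=3|\Omega|^2+1$. A sum of three values of $a$ determines the first three power sums of the letters, and hence their multiset. The same is then true for sums of two values. Let $A=\max_wa(w)$ and $M=4nA$. Call the numbers
\[
jM+a(w')-a(w),\qquad 1\le j\le n,\quad (w,w')\in R_j,
\]
\emph{allowed}. Let $D$ consist of all other integers in $[1,(n+\frac12)M]$. Its largest element is polynomial in the size of the instance.

If $(w_i)$ is an infinite valid word, then $\{iM+a(w_i)\}$ has no difference in $D$. So $\rho(D)\ge1/M$ for a satisfiable instance.

\emph{Runs.} Let $Z$ be a finite set with no difference in $D$. A gap between consecutive points is either within $A$ of $M$, in which case we call it short, or at least $2M-A$. Consider a run $z_0<\dots<z_{p-1}$ of points joined by short gaps, and put $o_i=z_i-iM$. A sum of $j\le n$ consecutive short gaps is allowed and lies within $M/4$ of $jM$. Hence
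\begin{equation}\label{eq:offset}
o_{i+j}-o_i=a(w')-a(w)\quad\text{for some }(w,w')\in R_j .
\end{equation}
Let $(v_i,v_i')\in R_1$ be the pair for the $i$th gap. For $j=2$, \eqref{eq:offset} gives the multiset identity
\[
\{v_i',v_{i+1}',w\}=\{v_i,v_{i+1},w'\}.
\]
Since $w\ne w'$, we have $w=v_i$ or $w=v_{i+1}$. In the first case $v_{i+1}=v_i'$, and we call the link between the two gaps \emph{forward}. In the second case $v_i=v_{i+1}'$, and we call it \emph{backward}.

Consecutive links have the same direction. To see this, let $v_i$ have phase $h$. If a forward link is followed by a backward one, then
\[
o_{i+3}-o_i=a(v_{i+1}')+a(v_{i+2}')-a(v_i)-a(v_{i+2}),
\]
and the four letters have phases $h+2,h+1,h,h$. If a backward link is followed by a forward one, then
\[
o_{i+3}-o_i=a(v_i')+a(v_{i+2}')-a(v_{i+1})-a(v_{i+2}),
\]
and the phases are $h+1,h+1,h-1,h$. In both cases, neither added letter equals a subtracted letter. By the uniqueness of triple sums, the expression cannot equal $a(w')-a(w)$. This contradicts \eqref{eq:offset} for $j=3$.

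It follows that there are letters $w_0,\dots,w_{p-1}$ such that either $o_i-a(w_i)$ is constant, if all links are forward, or $o_i+a(w_i)$ is constant, if all are backward. A run with at most two points is of the first kind. By \eqref{eq:offset} and the uniqueness of double sums, the word $w_0\cdots w_{p-1}$ is valid in the first case, and its reversal is valid in the second. In both cases, $z_{p-1}-z_0\ge(p-1)M-A$.

\emph{The gap in density.} Suppose that the instance is unsatisfiable. Then every run has $p\le\Lambda$ points. A maximal run, together with the gap that follows it, covers a length of at least
\[
(p-1)M-A+2M-A\ge\big(p+\tfrac12\big)M .
\]
Therefore
\[
\rho(D)\le\frac{\Lambda}{(\Lambda+\frac12)M}=\frac1M-\gamma,\qquad \gamma=\frac1{(2\Lambda+1)M}.
\]
The number $\gamma$ has polynomially many bits, which completes the reduction. \qed

\end{document}
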